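# Kernel Query By Committee Is Nearly Optimal for Smooth Kernels in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Kernel Query By Committee* (KQBC) algorithm makes it possible to run QBC with kernels. However, the theorem which justifies QBC is lost on the way, since it needs instances that are nearly uniform in the feature space. In this paper we supply the missing guarantee. We assume noiseless labels, a target drawn from the Gaussian prior of a smooth non-degenerate kernel, and a smooth $n$-dimensional instance distribution with a Poincaré inequality. For large $n$ we prove that, with probability $1-\delta$, the expected information gain of a query exceeds $0.67$ bits whenever the error is between $\exp(-n^{\Omega(1)})$ and a small constant. This matches the constant known for the linear case. Consequently, if $k$ *arbitrary* yes/no questions suffice for an expected error $\epsilon$ in this range, then outside an event of probability $\delta$ KQBC reaches expected error $O(\epsilon)$ with at most $1.49k$ labels in expectation. Larger committees bring the factor $1.49$ arbitrarily close to $1$. No constant depends on $n$ or on the dimension of the feature space, which may be infinite.

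## 1 Introduction

In *Active Learning* the student chooses what to ask, and the models differ in how much freedom he has. At one extreme he may ask the teacher any yes/no question about the target [17, 24]. With *Membership Queries* he may ask only for labels, but of any instance he likes. In the *Filtering* model he watches a stream of random instances and merely decides which of them will be labeled. Filtering is the weakest of the three and the easiest to provide. It is therefore natural to ask how much is lost by using it.

The classical filter is *Query By Committee* (QBC) [22], which asks for a label when random consistent hypotheses disagree. Freund et al. [9] showed that QBC saves exponentially many labels if its *expected information gain* is bounded from below. For linear separators with a uniform prior and uniform instances they obtained the constant
$$\frac19+\frac{7}{18\ln2}\approx0.672\text{ bits}.$$

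Gilad-Bachrach, Navot and Tishby [13, 14] showed that the vote can be held in the span of the labeled instances and the new one, and so obtained a kernel version of QBC. This solves the problem of representation, but the bound of [9] no longer applies. A kernel maps $n$-dimensional instances to a curved surface in a space of far higher dimension. A distribution on such a surface is not close to uniform, and it is not log-concave either.

Later work does not close this gap. The bounds of [1, 6] need no prior, but they assume a uniform or log-concave distribution in the space where the separator is linear. Tosh and Dasgupta [23] kernelize a generalization of QBC, and their rates assume a lower bound on a relative of the information gain. Exponential savings for thresholded smooth functions were stated already in [8]. They were studied through the disagreement coefficient in [10, 20], for a fixed parametric family as the error tends to zero. The nonparametric rates of [4] are for a fixed dimension. Without distributional assumptions even polynomial threshold functions resist active learning [2]. As far as we know, no dimension-free bound on the information gain was available for the polynomial kernel or for the Gaussian kernel.

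In this paper we show that the constant of [9] holds, up to an arbitrarily small loss, for all smooth non-degenerate kernels and all smooth high-dimensional distributions without bottlenecks (theorem 1). We then compare KQBC with a student who may ask arbitrary yes/no questions. At the price of a constant factor in the error, KQBC needs at most $1.49$ labels for each of his questions (theorem 2). Both results concern noiseless targets drawn from the prior. They exclude an event of small fixed probability, and they cover errors from a small constant down to $\exp(-n^{\Omega(1)})$.

The main tool is a random curve through the instance space. We show that when the curve crosses the decision boundary, the committee behaves as if it were locating a threshold on a line under a log-concave prior. Inequalities for that simple problem then transfer to the kernel problem.

## 2 The Query By Committee Algorithm and Smooth Kernels

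Let $\mu$ be the distribution of the instances. Let $K(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ maps into a separable Hilbert space $\mathcal H$ and $\|\phi(x)\|=1$. The label of $x$ is the sign of $f(x)=w\cdot\phi(x)$, where the coordinates of $w$ in an orthonormal basis are independent standard Gaussians. In finite dimension the direction of $w$ is uniform, so this is the prior of [9, 13]. The *posterior* is the prior conditioned on the version space.

Algorithm 1 uses $2j$ voters, as in [22], and a fixed number of rounds. The query rule of [9, 13] is the case $j=1$.

**Algorithm 1** Kernel Query By Committee

Repeat $T$ times:

1. Receive an independent instance $x\sim\mu$.
2. Obtain the predictions for $x$ of $2j$ independent hypotheses from the posterior.
3. **If** the vote is tied **then** query for the label of $x$.

Return a random hypothesis from the posterior.

Step 2 can be carried out through inner products, in a dimension at most one more than the number of labels [13]. We analyze exact votes. Votes of accuracy $\delta/(2jT)$ change the distribution of the $T$ rounds by at most $\delta$ in total variation.

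Let $\mathcal F_t$ be the history after $t$ rounds, and let $q_t(x)=\Pr[f(x)>0\mid\mathcal F_t]$. Write $H$ for the binary entropy and $\log$ for $\log_2$, and put $a_j(q)=\binom{2j}{j}q^j(1-q)^j$. Define
$$Q_t=\int a_1(q_t)\,d\mu,\qquad P_t=\int a_j(q_t)\,d\mu,\qquad I_t=\int a_j(q_t)H(q_t)\,d\mu .$$
Given the history, $Q_t$ is the expected error of a random hypothesis and $P_t$ is the probability of a query. The ratio $I_t/P_t$ is the expected information gain of [9]. With $p=\min(q,1-q)$ we have
$$a_1(q)^j\le a_j(q)\le 2p\le 2a_1(q),\qquad H(q)\ge2p. \tag{1}$$
The bound $a_j\le2p$ is Markov's inequality for the number of votes given to the less likely label.

**Definition 1** *Let $\kappa\ge2$ and $0<\alpha\le1$. The pair $(\mu,K)$ is* admissible *in dimension $n$ if the following hold.*

1. *Either $\mu$ is uniform on the unit sphere of $\mathbb R^n$, or it has a density $e^{-nV}$ on $\mathbb R^n$ with $V\in C^2$ and $\|\nabla^2V\|\le\kappa$.*
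2. *$\mathrm{Var}_\mu(h)\le\frac\kappa n\int|\nabla h|^2d\mu$ for every Lipschitz function $h$.*
3. *The map $\phi$ is differentiable, and for all instances $x,y$*
$$\|D\phi(x)\|\le\kappa,\qquad \|D\phi(x)\|_{HS}^2\ge n/\kappa,\qquad \|D\phi(x)-D\phi(y)\|\le\kappa|x-y|^\alpha .$$

Here $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. On the sphere $D\phi(x)$ is extended by zero in the normal direction.

The first two conditions hold for the sphere, for $N(0,I/n)$, and whenever $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$. They pass to products, so log-concavity is not required. For example, they hold for a random vertex of $\{\pm1\}^n$ with Gaussian noise of any fixed positive variance, scaled by $n^{-1/2}$.

The third condition holds, with $\kappa$ independent of $n$, for the following kernels.

- *Radial kernels* $K(x,y)=\mathbb E\,e^{-z^2|x-y|^2/2}$, where $z>0$ is random and $\mathbb Ez^{2+2\alpha}<\infty$. Take for $\phi(x)$ the random variable $e^{iz\xi\cdot x}$, with $\xi\sim N(0,I)$. Then $\|D\phi(x)u\|^2=|u|^2\,\mathbb Ez^2$, and the Hölder bound follows from $|e^{i\theta}-1|\le2|\theta|^\alpha$. This covers the Gaussian kernel and the Matérn kernels of order greater than $1$.
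- *Inner product kernels* $K(x,y)=\sum_pc_p(x\cdot y)^p$ on the sphere, with $c_p\ge0$, $\sum c_p=1$, $c_0<1$ and $\sum c_pp^{1+\alpha}<\infty$. Take $\phi(x)=\bigoplus_p\sqrt{c_p}\,x^{\otimes p}$. The derivative of $x^{\otimes p}$ stretches tangent vectors by $\sqrt p$ and is $O(p)$-Lipschitz, so its Hölder constant is $O(p^{(1+\alpha)/2})$. This covers the polynomial kernels.

## 3 The Information Gain of Kernel QBC

Define
$$g_j=\frac{\int_0^{1/2}a_j(y)H(y)\,dy/y}{\int_0^{1/2}a_j(y)\,dy/y},\qquad \epsilon_n=\exp\left(-n^{\alpha/13}\right).$$
Integration gives $g_1=\frac19+\frac7{18\ln2}$. As $j$ grows the weight $a_j(y)/y$ concentrates at $1/2$, and hence $g_j\to1$.

Our first result is the following.

**Theorem 1** *Fix $\kappa,\alpha,j$ and $\gamma,\delta>0$. There are $c,\epsilon_0>0$ and $n_0$ such that for every admissible pair in dimension $n\ge n_0$ the following holds with probability at least $1-\delta$. In every round $t$ with $\epsilon_n\le Q_t\le\epsilon_0$,*
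$$I_t\ge(g_j-\gamma)P_t\qquad\text{and}\qquad P_t\ge cQ_t .$$

In rounds with $Q_t>\epsilon_0$ the gain is bounded from below as well, since (1) and Jensen's inequality always give
$$I_t\ge Q_t^{\,j+1}. \tag{2}$$

QBC wastes labels when most of the disagreement is on instances where the vote is nearly unanimous. To exclude this we move the instance along a random curve which preserves $\mu$. When the error is small, all hypotheses have almost the same slope along the curve, and this slope is rarely close to zero. The posterior distribution of $f(x)$ is therefore translated through zero with almost no change of shape. Thus nearly unanimous votes come together with a proportional amount of balanced ones. This plays the role of the reduction to parallel planes in [9].

We use the following notation and standard facts.

- The positive constants $C,c$ may change from line to line. They depend only on the fixed parameters, and never on $n$ or on the admissible pair. We assume throughout that $n$ is large enough, and we omit $t$ when a single posterior is discussed.
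- For $u\in\mathcal H$ let $m[u]$ and $s[u]$ be the posterior mean and standard deviation of $w\cdot u$. Write $m(x)=m[\phi(x)]$ and $s(x)=s[\phi(x)]$. We denote by $\nabla f(x)$ the vector with entries $w\cdot D\phi(x)e_i$.
- As in [13], the labels constrain only the projection of $w$ on the span of the labeled features. This projection is a standard Gaussian conditioned on a convex set, so its covariance is at most the identity [3]. The rest of $w$ is an independent standard Gaussian. Hence each $w\cdot u$ is log-concave, $m[\cdot]$ is a bounded linear functional, and $s[\cdot]$ is a seminorm with
$$s[u]\le\|u\|. \tag{3}$$
- A log-concave variable $Z$ with mean $m$ and standard deviation $s>0$ has density at most $1/s$. It has mass at least $1/e$ on each side of $m$, and $\Pr[|Z-m|>us]\le e^{1-u}$ [19].
- Condition 2 implies [15] that every $\kappa$-Lipschitz function $h$ satisfies
$$\mu\left(\left|h-\textstyle\int h\,d\mu\right|>u\right)\le Ce^{-cu\sqrt n}. \tag{4}$$

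Next we define the curve. Draw $X_0\sim\mu$ and, independently, $v\sim N(0,I/n)$. In $\mathbb R^n$ let $X_\theta$ solve $X''=-\nabla V(X)$ with $X_0'=v$. On the sphere let it follow the great circle whose initial velocity is the tangent part of $v$. By Liouville's theorem and conservation of energy, the process $(X_\theta,X'_\theta)$ is stationary. Put $\Phi_\theta=\phi(X_\theta)$. We call the curve *tame* if $|X_0'|\le2$ and, in the case of $\mathbb R^n$, also $|\nabla V(X_0)|\le1+\sqrt\kappa$.

**Lemma 1** *The curve is tame except with probability $Ce^{-c\sqrt n}$. On a tame curve, for $|\theta|\le1$,*
$$\|\Phi'_\theta-\Phi'_0\|\le C|\theta|^\alpha,\qquad\|\Phi_\theta-\Phi_0-\theta\Phi_0'\|\le C|\theta|^{1+\alpha}.$$

**Proof:** We have $\Pr[|v|>2]\le e^{-n/2}$. Integration by parts gives $\int|\nabla V|^2d\mu=\frac1n\int\Delta V\,d\mu\le\kappa$. Since $|\nabla V|$ is $\kappa$-Lipschitz, (4) proves the first claim.

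In $\mathbb R^n$ the function $y(\theta)=|X_\theta'|+|\nabla V(X_\theta)|$ satisfies $|y'|\le\kappa y$. On the sphere the speed is constant and $|X''|=|X'|^2$. In both cases a tame curve has $|X'|,|X''|\le C$ on $[-1,1]$. As $\Phi'_\theta=D\phi(X_\theta)X'_\theta$, condition 3 gives the first inequality. The second follows by integration. □

We cannot treat every version space, so we isolate the properties of those which actually arise. Let $\nu(d\theta)=\frac\alpha4|\theta|^{\alpha/2-1}d\theta$, a probability measure on $[-1,1]$. Define three functions of $w$:
$$W_1=\frac1{n^2}\int|\nabla f|^4d\mu,\qquad W_2=e^{n/(16\kappa^3)}\,\mu\left(|\nabla f|^2<\frac n{2\kappa}\right),$$
$$W_3=\mathbb E_{\rm curve}\left[\mathbf 1_{\rm tame}\int\exp\left(\frac{|w\cdot(\Phi_\theta'-\Phi_0')|}{|\theta|^\alpha}\right)\nu(d\theta)\right].$$
Given $M,p_0>0$, a posterior is *regular* if the posterior mean of $W_1+W_2+W_3$ is at most $M$ and $p_0\le\int q\,d\mu\le1-p_0$.

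**Lemma 2** *For every $\delta>0$ there are $M,p_0>0$ such that, for large $n$, with probability at least $1-\delta$ the posteriors of all rounds are regular.*

**Proof:** Under the prior $|\nabla f(x)|^2$ is distributed as $\sum_il_i\xi_i^2$, where the $\xi_i$ are independent standard Gaussians, $0\le l_i\le\kappa^2$ and $n/\kappa\le\sum l_i\le\kappa^2n$. Hence $\mathbb EW_1\le3\kappa^4$. The lower tail bound of [18],
$$\Pr\left[\sum l_i\xi_i^2\le\sum l_i-2\left(y\sum l_i^2\right)^{1/2}\right]\le e^{-y},$$
with $y=n/(16\kappa^3)$ gives $\mathbb EW_2\le1$. Lemma 1 gives $\mathbb EW_3\le C$. The posterior means of $W_1+W_2+W_3$ form a non-negative martingale. By Doob's inequality they stay below a constant $M$ except with probability $\delta/2$.

We now show that the target is unlikely to be very unbalanced. Let $\bar\phi=\int\phi\,d\mu$, and let $u$ be a unit vector of which $\bar\phi$ is a multiple. Put $\psi=\phi-\langle\phi,u\rangle u$, so that $\int\psi\,d\mu=0$. Let $\Gamma$ be the covariance operator of $\psi$. By condition 2 the variance of $\phi$ in any unit direction is at most $\kappa^3/n$. Since $\operatorname{tr}\Gamma\le1$, this gives $\operatorname{tr}\Gamma^2\le\kappa^3/n$.

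On the other hand $\mathbb E\|\Phi_0'\|^2\ge1/\kappa$ and $\|\Phi_0'\|\le\kappa|v|$. By stationarity and lemma 1, for $0<\theta\le1$,
$$2\left(\int\|\phi-\bar\phi\|^2d\mu\right)^{1/2}\ge\left(\mathbb E\,\mathbf 1_{\rm tame}\|\Phi_\theta-\Phi_0\|^2\right)^{1/2}\ge\frac\theta{\sqrt{2\kappa}}-C\theta^{1+\alpha}.$$
Take $\theta$ to be a small constant, and subtract the variance in direction $u$. We get $\operatorname{tr}\Gamma\ge2c_1$ for a constant $c_1>0$. Therefore the set $A=\{\|\psi\|^2\ge c_1\}$ has measure at least $c_1$.

Choose $B$ with $\Pr[|w\cdot u|>B]\le\delta/8$, and let $U_\pm=\mu\{x\in A:\pm w\cdot\psi(x)>B\}$. Then
$$\mathbb EU_\pm\ge c_1\Pr\left[N(0,1)>B/\sqrt{c_1}\right]=:4p_0 .$$
The correlation between functions of two jointly Gaussian variables is at most the absolute correlation of the variables [11]. Hence
$$\mathrm{Var}\,U_\pm\le\frac1{c_1}\iint|\langle\psi(x),\psi(y)\rangle|\,d\mu\,d\mu\le\frac{(\operatorname{tr}\Gamma^2)^{1/2}}{c_1}\le\frac C{\sqrt n}.$$
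So except with probability $\delta/4$ we have $|w\cdot u|\le B$ and $U_\pm\ge2p_0$. On this event each label has measure at least $2p_0$. By Doob's inequality the posterior probability of this event stays at least $1/2$, except with probability $\delta/2$. As long as it does, $p_0\le\int q\,d\mu\le1-p_0$. □

From now on constants may depend on $M$ and $p_0$. The next lemma says that a committee which agrees on the signs must also agree on the values.

**Lemma 3** *If the posterior is regular, $0<\eta\le1/2$ and $Q\le\eta$, then*
$$\mu\big(s>\sigma(\eta)\big)\le\eta^2,\qquad\text{where}\quad\sigma(\eta)=C\left(\eta^{1/4}+\frac{\ln(1/\eta)}{\sqrt n}\right).$$

**Proof:** Since $s\le1$ we may assume $\eta\le p_0/12$. Let $\bar s=\int s\,d\mu$. By (3) the function $s$ is $\kappa$-Lipschitz. By (4), outside a set of measure $\eta^2$ we have $|s-\bar s|\le\Delta$, where $\Delta=C\ln(1/\eta)/\sqrt n$. If $\bar s\le2\Delta$ we are done. Otherwise $s\ge\bar s/2$ outside this set, and it suffices to prove $\bar s\le C\eta^{1/4}$.

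Let $G=\{|m|\le\bar s/20\}$. Where $s>0$ and $|m|\le s/10$, log-concavity gives $1/4\le q\le3/4$, and so $a_1(q)\ge3/8$. Hence $\mu(G)\le\frac83Q+\eta^2\le4\eta$.

Log-concavity also gives $q\le2a_1(q)$ where $m\le0$, and $1-q\le2a_1(q)$ where $m>0$. By regularity, each of the sets $\{m>0\}$ and $\{m\le0\}$ has measure at least $p_0-2\eta$.

Let $h$ be the function $20m/\bar s$ truncated to $[-1,1]$. It takes each of the values $\pm1$ on a set of measure at least $p_0-6\eta\ge p_0/2$, so its variance is at least $p_0/2$. Jensen's inequality and the bound on $W_1$ give $\int|\nabla m|^4d\mu\le Mn^2$. Using condition 2 and then Cauchy–Schwarz,
$$\frac{p_0}2\le\frac{400\kappa}{n\bar s^2}\int_G|\nabla m|^2d\mu\le\frac{400\kappa}{\bar s^2}\sqrt{4M\eta}.$$
Thus $\bar s\le C\eta^{1/4}$. □

We turn to the problem on the line. By a *profile* we mean the distribution function of a log-concave density on $\mathbb R$. For $A=a_1$ and $B=H$ the following lemma is essentially the bound for parallel planes of [9] (see also [12]). We include a short proof.

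**Lemma 4** *Let $A,B\ge0$ be continuous on $[0,1]$ and symmetric about $1/2$. Suppose that $A$ is Lipschitz and vanishes exactly at $0$ and $1$, and that $B$ is non-decreasing on $[0,1/2]$. Then every profile $F$ satisfies*
$$\frac{\int A(F(u))B(F(u))\,du}{\int A(F(u))\,du}\ge\frac{\int_0^{1/2}A(y)B(y)\,dy/y}{\int_0^{1/2}A(y)\,dy/y}.$$

**Proof:** Let $J(y)=F'(F^{-1}(y))$. Both $F$ and $1-F$ are log-concave, so $S(y)=y/J(y)+y/J(1-y)$ is non-decreasing. Substitute $y=F(u)$ and fold the interval about $1/2$. The left side becomes $\mathbb E[BS]/\mathbb E[S]$, where $y$ has density proportional to $A(y)/y$ on $(0,1/2]$. Two non-decreasing functions have non-negative covariance, so this ratio is at least $\mathbb E[B]$. □

Say that $b$ *dominates* $a$ if both are non-negative Lipschitz functions on $[0,1]$ which vanish at $0$ and $1$, and $\int b(F)\,du\ge\int a(F)\,du$ for every profile $F$. Domination survives when the translation is only approximate.

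**Lemma 5** *Let $b$ dominate $a$ and let $\gamma>0$. There are $\rho,r_0>0$ with the following property. Let $r\ge r_0$, and let $Z$ be log-concave with variance $1$ and $|\mathbb EZ|\le r$. Let $Z_u$, $|u|\le10r$, be a measurable family of random variables with $\|Z_u-Z-u\|_{L^2}\le\rho$. Then $q_u=\Pr[Z_u>0]$ satisfies*
$$\int_{-10r}^{10r}a(q_u)\,du\le\int_{-2r}^{2r}(b+\gamma a_1)(q_u)\,du .$$

**Proof:** The function $F(u)=\Pr[Z+u>0]$ is a profile with density at most $1$. Hence $\int a_1(F)\,du\ge\int a_1(F)\,dF=1/3$. Also
$$|q_u-F(u)|\le\Pr\left[|Z+u|\le\rho^{2/3}\right]+\Pr\left[|Z_u-Z-u|>\rho^{2/3}\right]\le3\rho^{2/3}.$$

Let $y=u+\mathbb EZ$ and assume $\rho\le1$. Both $Z+u$ and $Z_u$ are within $L^2$ distance $2$ of the constant $y$. By Chebyshev's inequality $|q_u-F(u)|\le4/y^2$ and $\min(F(u),1-F(u))\le1/y^2$. Therefore
$$\int_{-10r}^{10r}|q_u-F(u)|\,du\le C\rho^{1/3},\qquad\int_{|u|>2r}\min(F,1-F)\,du\le\frac2r .$$
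It follows that
$$\int_{-2r}^{2r}(b+\gamma a_1)(q_u)\,du-\int_{-10r}^{10r}a(q_u)\,du\ge\int(b-a+\gamma a_1)(F)\,du-C\left(\rho^{1/3}+\frac1r\right).$$
The integral on the right is at least $\gamma/3$. So the right side is non-negative for small $\rho$ and large $r$. □

The following lemma is the heart of the proof. It transfers any such inequality from the line to the kernel problem.

**Lemma 6** *Let $b$ dominate $a$ and let $\gamma>0$. There is $\epsilon_0>0$ such that, for large $n$, every regular posterior with $\epsilon_n\le Q\le\epsilon_0$ satisfies*
$$\int b(q)\,d\mu\ge\int a(q)\,d\mu-\gamma Q .$$

**Proof:** Fix the posterior. Let $L=\ln(1/Q)$, $r=2L$ and $\sigma=\sigma(Q)$. Since $L\le n^{\alpha/13}$, the quantity
$$\zeta=L^{5/2}\sigma^{\alpha/2}\le C\left(L^{5/2}Q^{\alpha/8}+L^3n^{-\alpha/4}\right)$$
is as small as we wish when $\epsilon_0$ is small and $n$ is large. In particular we may assume $\sigma\le1$. For large $n$, terms of order $e^{-c\sqrt n}$ are at most $Q^2$.

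For a curve define
$$\omega=m[\Phi_0'],\qquad\Lambda=\int\frac{|m[\Phi'_\theta-\Phi_0']|}{|\theta|^\alpha}\,\nu(d\theta).$$
Let $\beta>0$ be a small constant, and let $\tau=C_1\sigma^{\alpha/2}$ for a large constant $C_1$. We call time $0$ *good* if the curve is tame and
$$0<s(X_0)\le\sigma,\quad|m(X_0)|\le r\,s(X_0),\quad\Lambda\le r,\quad s[\Phi'_0]\le\tau,\quad|\omega|\ge\beta .$$
A time $\theta$ is good if time $0$ is good for the curve shifted by $\theta$.

*1) Times which are not good contribute little.* We go over the requirements one by one.

- If $s(X_0)=0$ then $a(q(X_0))=0$. If $|m(X_0)|>r\,s(X_0)$ then $a(q(X_0))\le Ce^{1-r}\le CQ^2$.
- By lemmas 1 and 3 and stationarity, except with probability $3Q^2$ the curve is tame and both $s(X_0)$ and $s(X_{\sqrt\sigma})$ are at most $\sigma$. In this case (3) and lemma 1, applied at $\theta=\sqrt\sigma$, give $s[\Phi'_0]\le2\sqrt\sigma+C\sigma^{\alpha/2}\le\tau$.
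- Jensen's inequality and the bound on $W_3$ give $\mathbb E[\mathbf 1_{\rm tame}e^\Lambda]\le M$. So the curve is tame with $\Lambda>r$ with probability at most $MQ^2$.

It remains to treat the event that $|\omega|<\beta$ and $s[\Phi_0']\le\tau$. For small $\zeta$ we have $\tau\le\beta/2$. Then on this event the posterior probability that $|w\cdot\Phi_0'|\le2\beta$ is at least $3/4$.

Draw $w$ from the posterior independently of the curve. Given $w$ and $X_0$, the variable $w\cdot\Phi_0'=\nabla f(X_0)\cdot v$ is a centered Gaussian with variance $|\nabla f(X_0)|^2/n$. By the bound on $W_2$, this variance is at least $1/(2\kappa)$ except with probability $Me^{-cn}$. So the contribution of the event to $\mathbb E\,a(q(X_0))$ is at most
$$\tfrac43\,\mathbb E\left[a(q(X_0))\,\mathbf 1\{|w\cdot\Phi'_0|\le2\beta\}\right]\le C\beta\int a(q)\,d\mu+CQ^2 .$$

Since $a\le Ca_1$, we have shown that
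$$\mathbb E\left[a(q(X_0))\,\mathbf 1\{0\text{ is not good}\}\right]\le C(\beta+Q)Q, \tag{5}$$
where $C$ does not depend on $\beta$. Fix $\beta$, and take $\epsilon_0$ small, so that this is at most $\gamma Q/2$.

*2) Near a good time the posterior is translated.* Suppose that $0$ is good. Write $s=s(X_0)$ and $\ell=10rs/|\omega|$. Then $\ell\le10r\sigma/\beta$, which is at most $1$ for small $\zeta$.

For $|\theta|\le\ell$ consider the variable $f(X_\theta)-f(X_0)-\theta\omega$ under the posterior. Its mean is $\int_0^\theta m[\Phi'_y-\Phi'_0]\,dy$. By the definition of $\nu$ this is at most $\frac4\alpha\Lambda\ell^{1+\alpha/2}$ in absolute value. Its standard deviation is $s[\Phi_\theta-\Phi_0]\le\tau\ell+C\ell^{1+\alpha}$, by (3) and lemma 1. Hence
$$\frac{\|f(X_\theta)-f(X_0)-\theta\omega\|_{L^2}}{s}\le\frac{10r}\beta\left(\tau+Cr\ell^{\alpha/2}\right)\le C\zeta .$$
Note that no lower bound on $s$ is needed here.

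For small $\epsilon_0$ and large $n$ we may now apply lemma 5, with $\gamma/2$ in place of $\gamma$, to $Z=f(X_0)/s$ and $Z_u=f(X_{us/\omega})/s$. The same argument works at every good time. Changing variables, we find that every good time is the center of an interval $J$, of positive length at most $2/5$, such that
$$\int_{5J}a(q(X_\theta))\,d\theta\le\int_J\left(b+\tfrac\gamma2a_1\right)(q(X_\theta))\,d\theta . \tag{6}$$
Here $5J$ is the interval with the same center and five times the length.

*3) Adding the intervals.* Fix the curve and $\Theta>0$. By the Vitali covering lemma, among the intervals of the good times in $[0,\Theta]$ there is a countable disjoint family whose enlargements $5J$ cover all these times. Summing (6) over this family gives
$$\int_0^\Theta a(q(X_\theta))\,\mathbf 1\{\theta\text{ is good}\}\,d\theta\le\int_{-1}^{\Theta+1}\left(b+\tfrac\gamma2a_1\right)(q(X_\theta))\,d\theta .$$
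Take expectations over the curve, divide by $\Theta$ and let $\Theta\to\infty$. By stationarity,
$$\mathbb E\left[a(q(X_0))\,\mathbf 1\{0\text{ is good}\}\right]\le\int b(q)\,d\mu+\tfrac\gamma2Q .$$
Adding (5) completes the proof. □

**Proof (theorem 1):** By lemma 2 we may assume that all the posteriors are regular. Lemma 4 with $(A,B)=(a_j,H)$ shows that $a_jH$ dominates $g_ja_j$. With $(A,B)=(a_1,a_j/a_1)$ it shows that $a_j$ dominates $2ca_1$, for some $c>0$ depending only on $j$.

Apply lemma 6 to the second pair with $c$ in place of $\gamma$. This gives $P_t\ge cQ_t$. Apply it to the first pair with $c\gamma$ in place of $\gamma$. This gives $I_t\ge g_jP_t-c\gamma Q_t\ge(g_j-\gamma)P_t$. □

## 4 Kernel QBC and Arbitrary Questions

In [9] the information gain is turned into a label bound through the VC dimension, which for us may be infinite. We use instead the *rate-distortion function* of the learning problem,
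$$R(\epsilon)=\inf I(w;Z).$$
Here $I(\cdot\,;\cdot)$ is mutual information. The infimum is over all random variables $Z$, jointly distributed with $w$, which determine a classifier $h_Z$ of expected error at most $\epsilon$.

Suppose that a student reaches expected error $\epsilon$ by asking adaptive yes/no questions, $k$ of them on average. His questions may be arbitrary, and he may know $\mu$ and use unlimited computation. Given his private randomness the answers form a prefix code, so their entropy is at most $k$. Hence $k\ge R(\epsilon)$. In particular this bound applies to membership queries and to every filter.

**Theorem 2** *Fix $\kappa,\alpha,j$ and $\gamma,\delta>0$. There are $C,c,\epsilon_0>0$ and $n_0$ such that the following holds for every admissible pair in dimension $n\ge n_0$. Let $\epsilon_n\le\epsilon\le\epsilon_0$ and $k\ge R(\epsilon)$, and run algorithm 1 for $T=\lceil ck/\epsilon\rceil$ rounds. Let $N$ be the number of labels it uses and $\mathrm{err}$ the error of its output. Then there is an event $E$ of probability at least $1-\delta$ such that*
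$$\mathbb E[N\,\mathbf 1_E]\le\left(\frac1{g_j}+\gamma\right)k,\qquad\mathbb E[\mathrm{err}\,\mathbf 1_E]\le C\epsilon .$$

For two voters $1/g_1<1.488$, and $1/g_j\to1$ as the committee grows.

An explicit value of $k$ comes from the standard Gaussian test channel [5]. Let $\lambda_i$ and $u_i$ be the eigenvalues and an orthonormal eigenbasis of $\int\phi\otimes\phi\,d\mu$, so that $\sum\lambda_i=1$. Put $w_i=w\cdot u_i$. For any numbers $d_i\in(0,1]$ we claim that
$$R\left(\sqrt{\textstyle\sum_i\lambda_id_i}\right)\le\frac12\sum_i\log\frac1{d_i}. \tag{7}$$
Indeed, let $Z_i=\sqrt{1-d_i}\,w_i+\sqrt{d_i}\,\xi_i$ with independent standard Gaussians $\xi_i$. Then $I(w;Z)$ is the right side of (7). The variance of $f(x)$ given $Z$ is $D(x)=\sum d_i\langle\phi(x),u_i\rangle^2$. The sign of $\mathbb E[f(x)\mid Z]$ errs with probability $\frac1\pi\arcsin\sqrt{D(x)}\le\sqrt{D(x)}$. Since $\int D\,d\mu=\sum\lambda_id_i$, Jensen's inequality gives (7).

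In particular $R(\epsilon)$ is finite for $\epsilon>0$. Since each label is unbiased under the prior, Fano's inequality also gives $R(\epsilon)\ge1-H(\epsilon)\ge1/2$ for $\epsilon\le1/10$. Taking all $d_i=\epsilon^2$ in (7) we obtain the kernel form of the exponential saving of [9].

**Corollary 1** *In the setting of theorem 2 let $j=1$, and let the feature space have dimension $d$. Outside an event of probability $\delta$, KQBC reaches expected error $O(\epsilon)$ with at most $1.49\,d\log(1/\epsilon)$ labels in expectation, out of $O\big(\frac d\epsilon\log\frac1\epsilon\big)$ instances.*

For a polynomial kernel of fixed degree $p$ on the sphere one may take $d=\binom{n+p}p$.

We need two more lemmas. The first bounds the total information which QBC collects, and it uses no geometry. Cumulative information gain was related to prediction error in [16]. The idea of measuring information about an approximation of the target appears, for bandits, in [21].

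**Lemma 7** *For all $T\ge1$, $\epsilon>0$ and $0<\gamma<1$,*
$$(1-\gamma)\sum_{t<T}\mathbb EI_t\le R(\epsilon)+T\epsilon\log(4/\gamma).$$

**Proof:** Let $q,y\in[0,1]$ and suppose $p=\min(q,1-q)>0$. Bounding entropy by cross entropy and using (1),
$$H(y)\le y\log\frac1{\gamma p}+\log\frac1{1-\gamma p}\le y\log\frac1{\gamma p}+2\gamma p\le y\log\frac1{\gamma p}+\gamma H(q).$$
Since $a_j(q)\le2p$ and $2p\log\frac1{\gamma p}\le\log\frac4\gamma$, we get
$$a_j(q)H(y)\le\gamma\,a_j(q)H(q)+y\log(4/\gamma). \tag{8}$$
This holds trivially when $p=0$.

Let $Z$ be as in the definition of $R(\epsilon)$. Take the instances and the internal randomness of the algorithm independent of $(w,Z)$. Let $y_t(x)$ be the probability, given $\mathcal F_t$, that $h_Z$ errs on $x$. Then $\mathbb E\int y_t\,d\mu\le\epsilon$.

Given $\mathcal F_t$, the next instance and its vote are independent of $(w,Z)$. By Fano's inequality, a label revealed at $x$ carries at least $H(q_t(x))-H(y_t(x))$ bits about $Z$. Data processing and the chain rule give
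$$I(w;Z)\ge I(\mathcal F_T;Z)\ge\sum_{t<T}\mathbb E\int a_j(q_t)\big(H(q_t)-H(y_t)\big)\,d\mu .$$
Now use (8) and take the infimum over $Z$. □

Since $q_t(x)$ is a martingale and $a_1$ is concave, $Q_t$ is a supermartingale. Together with (2) and lemma 7 at $\gamma=1/2$, this gives a crude rate of convergence:
$$(\mathbb EQ_T)^{j+1}\le\frac1T\sum_{t<T}\mathbb EI_t\le\frac{2R(\epsilon)}T+6\epsilon . \tag{9}$$

The second lemma will show that the rounds before theorem 1 applies cost a negligible number of labels.

**Lemma 8** *For every $\epsilon'>0$ and $B\ge1$ there is $\epsilon_0>0$ such that, for large $n$, every admissible pair satisfies $R(\epsilon)\ge B\,R(\epsilon')$ for all $\epsilon\le\epsilon_0$.*

**Proof:** Let $\epsilon\le1/10$, and run algorithm 1 with $j=1$ for $T=\lceil R(\epsilon)/\epsilon\rceil$ rounds. Let $d_i=\mathbb E\,\mathrm{Var}(w_i\mid\mathcal F_T)$. The $w_i$ are independent standard Gaussians. So the Gaussian rate-distortion bound [5], the chain rule and lemma 7 give
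$$\frac12\sum_i\log\frac1{d_i}\le I(w;\mathcal F_T)=\sum_{t<T}\mathbb EI_t\le2R(\epsilon)+6T\epsilon\le10R(\epsilon).$$

Put $\bar D=\sum\lambda_id_i=\mathbb E\int s_T^2\,d\mu$. Apply (7) to the numbers $d_i^{1/(10B)}$. By concavity $\sum\lambda_id_i^{1/(10B)}\le\bar D^{1/(10B)}$, and therefore
$$R\big(\bar D^{1/(20B)}\big)\le R(\epsilon)/B .$$

It remains to make $\bar D\le(\epsilon')^{20B}$. By (9) we have $\mathbb EQ_T\le\sqrt{8\epsilon}$. Use lemma 2 with failure probability $\delta'$, then lemma 3 and the bound $s\le1$. For any $0<\eta\le1/2$ we get
$$\bar D\le\delta'+\frac{\sqrt{8\epsilon}}\eta+\eta^2+\sigma(\eta)^2 .$$
Choose first $\delta'$ small, then $\eta$ small, and finally $\epsilon_0$ small and $n$ large. □

**Proof (theorem 2):** Let $\gamma'>0$ be small. Apply theorem 1 with $\gamma'$ and $\delta/2$, and call the resulting upper threshold $\eta$. Consider a round in which $Q_t\le\eta$ and the conclusion of theorem 1 is not violated. In such a round
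$$P_t\le\frac{I_t}{g_j-\gamma'}+2\epsilon,\qquad Q_t\le CI_t+\epsilon . \tag{10}$$
For $Q_t\ge\epsilon_n$ this follows from theorem 1. For $Q_t<\epsilon_n$ it follows from $P_t\le2Q_t\le2\epsilon$.

Choose a constant $\epsilon'\le1/10$ with $(8\epsilon')^{1/(j+1)}\le\delta\eta/2$, and let $T_1=\lceil R(\epsilon')/\epsilon'\rceil$. By (9) we have $\mathbb EQ_{T_1}\le\delta\eta/2$. By the maximal inequality for non-negative supermartingales, $Q_t\le\eta$ for all $t\ge T_1$ except with probability $\delta/2$. By lemma 8, for small $\epsilon_0$,
$$T_1\le2R(\epsilon')/\epsilon'\le\gamma'R(\epsilon)\le\gamma'k .$$

For $t\ge T_1$ let $E_t\in\mathcal F_t$ be the event that (10) holds in all the rounds $T_1,\dots,t$. Let $E=\bigcap_tE_t$, so that $\Pr[E]\ge1-\delta$. By (10) and lemma 7,
$$\mathbb E[N\mathbf 1_E]\le T_1+\sum_{T_1\le t<T}\mathbb E[P_t\mathbf 1_{E_t}]\le\gamma'k+\frac{k+T\epsilon\log(4/\gamma')}{(1-\gamma')(g_j-\gamma')}+2T\epsilon .$$
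Since $k\ge1/2$, we have $T\epsilon\le(c+2\epsilon_0)k$. Choose $\gamma'$ small, and then $c$ and $\epsilon_0$ small. The right side is then at most $(1/g_j+\gamma)k$.

Decreasing $\epsilon_0$ further, we may assume $T\ge2T_1$. For $T_1\le t<T$, the supermartingale property and (10) give
$$\mathbb E[\mathrm{err}\,\mathbf 1_E]\le\mathbb E[Q_T\mathbf 1_{E_t}]\le\mathbb E[Q_t\mathbf 1_{E_t}]\le C\,\mathbb EI_t+\epsilon .$$
Averaging over these $t$ and using lemma 7, we get $\mathbb E[\mathrm{err}\,\mathbf 1_E]\le C(k/T+\epsilon)\le C\epsilon$. □

## 5 Summary of Results and Further Study

We proved that the information gain bound of [9] survives the passage to kernels. The instances need not fill the feature space. It is enough that they have a smooth high-dimensional distribution without bottlenecks, and that the feature map is smooth and non-degenerate. In this setting, and up to a constant factor in the error, filtering a random stream by a large committee is almost as economical as asking arbitrary questions.

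Several restrictions remain. The target is drawn from the prior and the labels are noiseless. The error must be at least $\exp(-n^{\alpha/13})$. This allows every accuracy which is polynomial in $1/n$, but we did not optimize the exponent or the constants, and the proof does not give useful numbers for moderate $n$. The constants also depend on $\delta$, because the excluded event contains the very unbalanced targets. Such targets are known to be hard for label queries even in the case of affine halfspaces [7].

Finally, theorem 2 loses a constant factor in the error. In corollary 1 this factor is recovered with $O(d)$ additional labels, as long as the error stays in the allowed range. When the eigenvalues of the kernel decay slowly, however, it may be worth many labels. It would be interesting to know whether a committee can reach error $(1+o(1))\epsilon$ with $O(R(\epsilon))$ labels for such kernels.
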